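# Are Slepian-Wolf Rates Necessary When Only the Fusion Center Can Align the Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals describe correlated sequences at limited rates to a fusion center, which estimates a parameter of their joint distribution. El Gamal and Lai showed that a common linear code can reach the centralized variance at rates outside the Slepian-Wolf region. Unlike Slepian-Wolf coding, their scheme needs the terminals to list the samples in the same order. We ask what can be achieved when the samples are shuffled within batches and only the fusion center knows the correspondence. For every smooth positive family on finite alphabets, with batches growing in size and number, we determine the optimal variance index at every rate pair. It is that of the Han-Amari estimator with time sharing. We then show, under a nondegeneracy condition, that shuffling any positive fraction of the samples makes all three Slepian-Wolf inequalities necessary for centralized performance. For binary symmetric sources, the required sum rate jumps from at most $2h(\theta)$ to $1+h(\theta)$.

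## I. Introduction

When different terminals record different variables about the same subjects, their records have to be linked. The terminals may share an index, so that the $i$th entries of their lists refer to the same subject. Alternatively, each terminal may keep its own order, with the linkage table held by the party that analyzes the data. Multiterminal estimation is usually studied in the first setting. This paper concerns the second.

Terminals $A$ and $B$ observe $X^n$ and $Y^n$, drawn from a joint probability mass function (PMF) $P_\theta$, and terminal $C$ estimates $\theta$ from their messages. Slepian-Wolf rates [2] let $C$ recover all the data. At lower rates, Zhang and Berger [4] and Han and Amari [5], [6] constructed estimators from quantized observations. El Gamal and Lai [1] did much better for symmetric sources by applying one Körner-Marton code [3] at both terminals. They reached the centralized variance below the Slepian-Wolf sum rate, and outperformed the Han-Amari estimator.

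This raises a question: how much of the gain is due to the common order of the samples? Random binning works in any order, provided that $C$ knows the correspondence. The sum of two syndromes loses its meaning when one list is shuffled, but some other code might take its place. The converse results that we know of do not decide the matter. Amari [7] studied linear-threshold encoders, and Chen, Watanabe and Yu [8] found the best pair of one-bit messages for binary symmetric sources. Hadar, Liu, Polyanskiy and Shayevitz [9] bounded the accuracy attainable per communicated bit. These results all allow a common order, so by [1] they cannot yield the sum-rate constraint. Related models include lossless coding with unknown delays [10] and broken samples [11], in which nobody knows the correspondence.

We show that the whole gain is due to the common order. Suppose that the terminals agree on which batch each sample belongs to, but not on the order inside a batch. If the batches grow in size and number, however slowly, the Han-Amari estimator with time sharing is optimal among all codes at every rate pair (Theorem 3). If only a small positive fraction of the samples is shuffled, centralized performance still requires Slepian-Wolf rates for every nondegenerate family (Theorem 4). Thus the two benchmarks beaten in [1] become exact limits.

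The main difficulty is that Fisher information is not an additive distortion. For example, the marginal types cost $O(\log n)$ bits and say almost nothing about any one sample, yet they can carry Fisher information of order $n$. Our key idea is to hold both lists fixed and re-pair a few of their entries. The score changes while the messages do not, and the resulting losses add up along a martingale. We also use the pinning argument of [12], [13], exchangeable limits of posteriors in the spirit of [14], and the orthogonality of degenerate U-statistics [15]. Running a decoder on a modified input, as we do in Section IV, is an idea from the function computation converses of [16], [17].

Section II gives the model. Section III treats fully shuffled batches, and Section IV treats partial shuffling. Section V evaluates the results for binary symmetric sources, and Section VI concludes.

## II. Problem Formulation

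Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with PMF $P_\theta$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Both alphabets are finite and have at least two letters. The parameter ranges over an open interval, on which each $P_\theta(x,y)$ is positive and continuously differentiable. We fix $\theta$, write $P=P_\theta$, and put
$$s=\partial_\theta\ln P_\theta,\qquad J=\mathbb E[s(X,Y)^2],\qquad \kappa=\max_{x,x',y,y'}\frac{P(x,y')P(x',y)}{P(x,y)P(x',y')}.$$
We assume $J>0$. Entropies are in bits, and $h$ is the binary entropy function.

The indices form $m$ consecutive batches of size $N$, so $n=mN$. Limits are taken along a given sequence of pairs $(m,N)$. Each index is *loose* independently with a fixed probability $\epsilon\in(0,1]$, and $L$ is the set of loose indices. Given $L$, the pair $(\Pi_A,\Pi_B)$ is uniform among pairs of permutations that preserve every batch and agree outside $L$. The linkage $\Pi=(L,\Pi_A,\Pi_B)$ is independent of the samples.

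Terminals $A$ and $B$ observe only the lists $\tilde X^n$ and $\tilde Y^n$, respectively, where
$$\tilde X_{\Pi_A(i)}=X_i,\qquad \tilde Y_{\Pi_B(i)}=Y_i .$$
For $\epsilon=1$ the batches are fully shuffled, while $\epsilon=0$ would be the setting of [1].

The messages are $M_1=g_1(\tilde X^n,\Omega)$ and $M_2=g_2(\tilde Y^n,\Omega)$, where $\Omega$ is an independent finite-valued seed known to all three terminals. Their alphabets have sizes at most $2^{nR_X+o(n)}$ and $2^{nR_Y+o(n)}$. Terminal $C$ computes $\hat\theta$ from
$$D=(M_1,M_2,\Pi,\Omega).$$
The Slepian-Wolf region is
$$R_X\ge H(X|Y),\qquad R_Y\ge H(Y|X),\qquad R_X+R_Y\ge H(X,Y).\tag{1}$$

An estimator is *regular* at $\theta$ if $\mathbb E_\theta[\hat\theta]\to\theta$ and $\partial_\theta\mathbb E_\theta[\hat\theta]\to1$ there. The second condition excludes superefficient estimators such as constants. The variance index is $\limsup n\mathrm{Var}_\theta[\hat\theta]$. We write $\mathsf V_\epsilon(R_X,R_Y)$ for its infimum over codes and regular estimators. The code may be designed for the value of $\theta$ under consideration.

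Let $S=\sum_i s(Z_i)$ and $\Delta=S-\mathbb E[S|D]$. Then $\mathbb E[\Delta^2]$ is the Fisher information lost in compression. Since $\partial_\theta\mathbb E_\theta[\hat\theta]=\mathrm{Cov}(\hat\theta,\mathbb E[S|D])$, every regular estimator satisfies
$$n\mathrm{Var}_\theta[\hat\theta]\ge\frac{1+o(1)}{J-\mathbb E[\Delta^2]/n}.\tag{2}$$
The centralized variance index is $1/J$.

A *test triple* $(Q,U,V)$ consists of random variables in standard Borel spaces such that $Q$ is independent of $(X,Y)$, and $U-X-Y-V$ is a Markov chain given $Q$. Its loss is
$$\Lambda=\inf_{a,b,c}\mathbb E\Big[\big(s(X,Y)-a(Q,U,X)-b(Q,V,Y)-c(Q,U,V)\big)^2\Big],\tag{3}$$
where $a,b,c$ are square integrable. Let $J^*(R_X,R_Y)$ be the supremum of $J-\Lambda$ over test triples satisfying the Berger-Tung conditions [18]
$$R_X\ge I(X;U|V,Q),\quad R_Y\ge I(Y;V|U,Q),\quad R_X+R_Y\ge I(X,Y;U,V|Q).\tag{4}$$
The three functions in (3) correspond to the three joint types used by the Han-Amari estimator, and $Q$ is a time-sharing variable. For binary symmetric sources and test channels, $1/(J-\Lambda)$ is the Han-Amari variance index quoted in [1, Sec. V].

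## III. Fully Shuffled Batches

We prove that $\mathsf V_1=1/J^*$ in three steps: 1) we extract a test triple from an arbitrary sequence of codes; 2) we bound the information lost by the codes in terms of $\Lambda$; 3) we account for the rates and construct a matching estimator. The first two steps are proved for every $\epsilon$, since Section IV uses them again.

### A. Step 1: Extracting the Test Channels

Put $G_t=(D,Z^{t-1})$. For $t\in L$, let $t=t_1<t_2<\cdots$ be the loose indices from $t$ onward in its batch. Call $t$ *$k$-good* if $t_k$ exists. When $t_j$ does not exist, $Z_{t_j}$ denotes a fresh independent sample. Let $\nu_{t,k}$ be the conditional PMF of $(Z_{t_1},\dots,Z_{t_k})$ given $G_t$.

Let $T$ be an independent uniform index in $\{1,\dots,n\}$. We write $\mathbb P_1$ and $\mathbb E_1$ for probability and expectation given $T\in L$. Under $\mathbb P_1$, the index $T$ is $k$-good with probability at least $1-k/(\epsilon N)$.

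**Theorem 1.** *Let $N\to\infty$. For every sequence of codes, there are a subsequence and a test triple such that, for every $k$,*
$$\nu_{T,k}\to\mu_1\otimes\cdots\otimes\mu_k\quad\text{in distribution under }\mathbb P_1 .$$
*Here $\mu_j$ is the conditional PMF of $(X_j,Y_j)$ given $(Q,U_j,V_j)$, and the $(U_j,X_j,Y_j,V_j)$ are copies of $(U,X,Y,V)$ that are i.i.d. given $Q$.*

*Proof:* Write $\zeta_j=Z_{T_j}$, and let $\mu_j^{(n)}$ be its conditional PMF given $(T,G_T)$. The $\zeta_j$ are i.i.d. with PMF $P$ and independent of $(T,\Pi)$.

**Decoupling:** Condition on the value of $L$, and put $h_t=H(Z_t|G_t)$. Exchanging the labels of two loose samples in a batch preserves the joint law and both lists. Hence, for $k$-good $t$ and $j\le k$,
$$H(Z_{t_j}|G_t)=h_t.$$
Also, $H(Z_{t_j}|G_t,Z_{t_1},\dots,Z_{t_{j-1}})\ge h_{t_j}$. The expected divergence of $\nu_{t,k}$ from the product of its marginals is therefore at most $\sum_{j\le k}(h_t-h_{t_j})$.

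Summed over the $k$-good indices of a batch, this bound telescopes to at most $k^2\log|\mathcal Z|$. The $k$-good indices thus contribute at most $k^2\log|\mathcal Z|/(\epsilon N)$ to the expected divergence under $\mathbb P_1$. By Pinsker's inequality,
$$\nu_{T,k}-\mu_1^{(n)}\otimes\cdots\otimes\mu_k^{(n)}\to0\quad\text{in probability}.\tag{5}$$

**Passing to the Limit:** The sequence $(\zeta_j,\mu_j^{(n)})_{j\ge1}$ takes values in a compact metrizable space. Along a subsequence, it converges in distribution to some $(\zeta_j,\mu_j)_{j\ge1}$. The limit is exchangeable, by the symmetry of the labels. By (5), every continuous $f$ satisfies
$$\mathbb E\big[f(\mu_1,\dots,\mu_k)\mathbf 1\{\zeta^k=z^k\}\big]=\mathbb E\Big[f(\mu_1,\dots,\mu_k)\prod_{j\le k}\mu_j(z_j)\Big].$$
Thus, given $(\mu_j)_{j\ge 1}$, the $\zeta_j$ are independent with PMFs $\mu_j$.

Let $Q$ be the limiting empirical distribution of the $\mu_j$. By de Finetti's theorem, the $\mu_j$ are i.i.d. given $Q$, and hence so are the pairs $(\zeta_j,\mu_j)$. The empirical PMF of the $\zeta_j$ tends to $P$, so their conditional PMF given $Q$ is $P$. Therefore $Q$ is independent of $(\zeta_j)_{j\ge1}$.

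**Switching:** For a PMF $\nu$ on $\mathcal Z^k$, let $\bar\nu$ be $\nu/P^k$ normalized to sum to one. The map $\nu\mapsto\bar\nu$ is a continuous bijection that preserves products. Note that $\bar\nu_{t,k}$ is the normalized likelihood function of the observation $G_t$.

Fix $L$ and a $k$-good value $t$ of $T$, with $k\ge2$. Let $\iota$ act on $z\in\mathcal Z^k$ by exchanging $y_1$ and $y_2$, and on a value $g$ of $G_t$ by exchanging $\Pi_B(t_1)$ and $\Pi_B(t_2)$. Doing both leaves the lists unchanged, and the second exchange preserves the law of $\Pi$. Hence
$$\Pr(G_t=\iota g\mid\zeta^k=\iota z)=\Pr(G_t=g\mid\zeta^k=z).$$
It follows that $\bar\nu=\bar\nu_{t,k}$ satisfies
$$\mathrm{Law}(\bar\nu\circ\iota\mid\zeta^k=z)=\mathrm{Law}(\bar\nu\mid\zeta^k=\iota z).\tag{6}$$
We average over $(T,L)$ and pass to the limit. Then (6) holds with $\bar\nu=\bar\mu_1\otimes\cdots\otimes\bar\mu_k$.

For $k=2$, (6) shows that $\bar\mu_1(x_1,y_2)\bar\mu_2(x_2,y_1)$ is almost surely a product of a PMF of $(x_1,y_1)$ and a PMF of $(x_2,y_2)$. Under such a product, $x_1$ and $y_2$ are independent. Hence $\bar\mu_j=U_j\otimes V_j$ for random PMFs $U_j$ on $\mathcal X$ and $V_j$ on $\mathcal Y$. Composition with $\iota$ now just exchanges $V_1$ and $V_2$.

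Next, average (6) over $z_3,\dots,z_k$ and let $k\to\infty$. Since $Q$ is a function of $(\mu_j)_{j\ge3}$, we obtain
$$\mathrm{Law}\big(Q,U_1,V_1\mid\zeta_1=(x,y),\zeta_2=(x',y')\big)=\mathrm{Law}\big(Q,U_1,V_2\mid\zeta_1=(x,y'),\zeta_2=(x',y)\big).$$
The left side does not depend on $(x',y')$, which we now fix. On the right, $U_1$ and $V_2$ are independent given $Q$. The law of the first depends only on $(Q,x)$, and that of the second only on $(Q,y)$. So $(Q,U_1,V_1)$ is a test triple for $\zeta_1$. Since $(U_j,V_j)$ and $\mu_j$ determine each other, $\mu_j$ is the stated conditional PMF. ∎

### B. Step 2: Bounding the Fisher Information

Theorem 1 describes a fixed number of samples. The next theorem turns this description into a bound on the fluctuations of the entire score.

**Theorem 2.** *For the subsequence and the test triple of Theorem 1,*
$$\liminf\frac1n\mathbb E[\Delta^2]\ge\epsilon\Lambda .$$

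*Proof:* We measure the loss caused by re-pairing a cell of $k$ samples, add these losses, and let $k$ grow.

**The Loss of One Cell:** For $z\in\mathcal Z^k$ and a permutation $\tau$ of $\{1,\dots,k\}$, put
$$\tau z=\big((x_j,y_{\tau(j)})\big)_{j\le k},\qquad s_k(z)=\sum_js(z_j),\qquad q_z(\tau)=\frac{P^k(\tau z)}{\sum_{\tau'}P^k(\tau'z)}.$$
For a PMF $\nu$ on $\mathcal Z^k$, let $\omega_\nu(z)$ be the PMF proportional to $\nu(z)/q_z(\mathrm{id})$. Define
$$\lambda_k(\nu)=\min_\gamma\sum_z\omega_\nu(z)\,\mathrm{Var}_{\tau\sim q_z}\big[s_k(\tau z)-\gamma(\tau)\big],$$
where $\gamma$ ranges over real functions of $\tau$. We may take $\gamma(\mathrm{id})=0$. Since all $q_z(\tau)$ are positive, the minimum can then be restricted to a compact set that does not depend on $\nu$. Thus $\lambda_k$ is bounded and continuous.

Suppose that a random permutation $\sigma$ has conditional law $q_{\tilde\zeta}$ given a pair $(W,\tilde\zeta)$, where $\tilde\zeta\in\mathcal Z^k$. Let $\nu$ be the conditional PMF of $\sigma\tilde\zeta$ given $(W,\sigma)$. We claim that
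$$\inf_\gamma\ \mathbb E\,\mathrm{Var}\big[s_k(\sigma\tilde\zeta)-\gamma(W,\sigma)\,\big|\,W,\tilde\zeta\big]=\mathbb E[\lambda_k(\nu)],\tag{7}$$
where the infimum is over bounded measurable $\gamma$.

Indeed, Bayes' rule gives $\nu(\sigma z)\propto\Pr(\tilde\zeta=z|W)q_z(\sigma)$, and $q_z(\sigma)=q_{\sigma z}(\mathrm{id})$. So $\omega_\nu(\sigma z)=\Pr(\tilde\zeta=z|W)$. Replacing $z$ by $\sigma z$ in the variance defining $\lambda_k$ only relabels the argument of $\gamma$. Minimizing separately for each value of $W$ proves (7).

**Adding the Cells:** Condition on $L$. A *cell* is a set $\{t_1,\dots,t_k\}$ with $t$ $k$-good. Take disjoint cells $\mathcal C_1,\dots,\mathcal C_p$ in increasing order. For the cell $\mathcal C_l=\{t_1,\dots,t_k\}$, let $b_1<\dots<b_k$ be the elements of $\Pi_B(\mathcal C_l)$. Define $\sigma_l$ and $\tilde\zeta_l$ by
$$\Pi_B(t_j)=b_{\sigma_l(j)},\qquad\tilde\zeta_l=\big((X_{t_j},\tilde Y_{b_j})\big)_{j\le k}.$$
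The samples in the cell are then $\sigma_l\tilde\zeta_l$.

Let $\mathcal F$ consist of both lists, $\Omega$, $\Pi_A$, the sets $\Pi_B(\mathcal C_l)$, and the values of $\Pi_B$ outside the cells. It determines the messages and all the $\tilde\zeta_l$. Given $\mathcal F$, the $\sigma_l$ are independent with laws $q_{\tilde\zeta_l}$. Orthogonality of martingale differences gives
$$\mathbb E[\Delta^2]\ge\sum_{l=1}^p\mathbb E\,\mathrm{Var}\Big[\mathbb E[\Delta\mid\mathcal F,\sigma_l,\dots,\sigma_p]\ \Big|\ \mathcal F,\sigma_{l+1},\dots,\sigma_p\Big].\tag{8}$$

Apart from terms that do not involve $\sigma_l$, the inner expectation equals $s_k(\sigma_l\tilde\zeta_l)-\gamma_l$. Here $\gamma_l$ is the average of $\mathbb E[S|D]$ over $\sigma_1,\dots,\sigma_{l-1}$. This averaging leaves the messages fixed, and its weights depend only on the entries of earlier cells. Therefore $\gamma_l$ is a function of $G_t$, where $t=\min\mathcal C_l$.

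Write $G_t=(W,\sigma_l)$, where $W$ is $G_t$ with the order $\sigma_l$ removed. Then $W$ is a function of $\mathcal F$ and the other $\sigma_{l'}$, so $\sigma_l$ has law $q_{\tilde\zeta_l}$ given $(W,\tilde\zeta_l)$. By (7), the $l$th term of (8) is
$$\mathbb E\,\mathrm{Var}_{\tau\sim q_{\tilde\zeta_l}}\big[s_k(\tau\tilde\zeta_l)-\gamma_l(W,\tau)\big]\ge\mathbb E[\lambda_k(\nu_{t,k})].$$

Cells whose first elements have the same rank in $L$ modulo $k$ are disjoint. We sum (8) over the $k$ residues and average over $L$ to get
$$k\,\mathbb E[\Delta^2]\ge\epsilon n\,\mathbb E_1\big[\lambda_k(\nu_{T,k})\mathbf 1\{T\text{ is }k\text{-good}\}\big].$$
By Theorem 1,
$$\liminf\frac1n\mathbb E[\Delta^2]\ge\frac\epsilon k\,\mathbb E[\lambda_k(\mu_1\otimes\cdots\otimes\mu_k)].\tag{9}$$

**Evaluating the Limit:** We now work with $k\ge2$ of the conditionally i.i.d. copies in Theorem 1. Put $A_j=(U_j,X_j)$ and $B_j=(V_j,Y_j)$. Let $r$ be $s$ minus its projection on the closed span of the functions in (3), and write $r_i=r(Q,A_i,B_i)$. Then
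$$\mathbb E[r_i^2]=\mathbb E[r_is(X_i,Y_i)]=\Lambda,\qquad\mathbb E[r_i|Q,A_i]=\mathbb E[r_i|Q,B_i]=\mathbb E[r_i|Q,U_i,V_i]=0.\tag{10}$$

Take an independent uniform permutation $\sigma$, and set
$$(\tilde V_{\sigma(j)},\tilde Y_{\sigma(j)})=B_j,\qquad W=(Q,U^k,\tilde V^k),\qquad\tilde\zeta=\big((X_j,\tilde Y_j)\big)_{j\le k}.$$
By the Markov chain, the joint law of $(W,\tilde\zeta,\sigma)$ depends on $\sigma$ only through the factor $P^k(\sigma\tilde\zeta)$. So (7) applies, with $\nu=\mu_1\otimes\cdots\otimes\mu_k$.

For a function $F$ of $(W,\tilde\zeta,\sigma)$, let $F^{ij}$ be its value after $\sigma(i)$ and $\sigma(j)$ are exchanged. This operation exchanges $B_i$ and $B_j$. A change of measure gives $\mathbb E[K_{ij}F^{ij}]=\mathbb E[F]$, where
$$K_{ij}=\frac{P(X_i,Y_j)P(X_j,Y_i)}{P(X_i,Y_i)P(X_j,Y_j)}\le\kappa .$$
Consequently, $\phi_{ij}=K_{ij}\,r(Q,A_i,B_j)$ satisfies
$$\mathbb E[\phi_{ij}F]=\mathbb E[r_iF^{ij}],\qquad\mathbb E[\phi_{ij}^2]\le\kappa\Lambda.\tag{11}$$
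Define
$$\Xi=\sum_ir_i-\frac1{k-1}\sum_{i\ne j}\phi_{ij},\qquad\text{so that}\qquad\mathbb E[\Xi F]=\frac1{k-1}\sum_{i\ne j}\mathbb E\big[r_i(F-F^{ij})\big].$$
We evaluate this expression for three kinds of $F$.

1. If $F$ is a function of $(W,\tilde\zeta)$, then $F=F^{ij}$ and the value is zero.
2. If $F=\gamma(W,\sigma)$, then $F-F^{ij}$ is a function of $(Q,U^k,V^k,\sigma)$. The value is zero by (10).
3. If $F=s_k(\sigma\tilde\zeta)$, then $F-F^{ij}=s(X_i,Y_i)+s(X_j,Y_j)-s(X_i,Y_j)-s(X_j,Y_i)$. By (10), only the first term contributes, and the value is $k\Lambda$.

The Cauchy-Schwarz inequality and (7) now give
$$(k\Lambda)^2\le\mathbb E[\Xi^2]\;\mathbb E[\lambda_k(\mu_1\otimes\cdots\otimes\mu_k)].\tag{12}$$

It remains to bound $\mathbb E[\Xi^2]$. By (10) and (11), $\phi_{ij}$ has conditional mean zero given $(Q,A_i,B_i)$, and also given $(Q,A_j,B_j)$. Terms belonging to different unordered pairs are therefore orthogonal, and
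$$\mathbb E\Big[\Big(\sum_{i\ne j}\phi_{ij}\Big)^2\Big]\le2k(k-1)\kappa\Lambda\le4(k-1)^2\kappa\Lambda .$$
Since $\mathbb E[(\sum_ir_i)^2]=k\Lambda$, we obtain $\mathbb E[\Xi^2]\le(\sqrt k+2\sqrt\kappa)^2\Lambda$. By (12), the right side of (9) is at least $\epsilon\Lambda/(1+2\sqrt{\kappa/k})^2$. Letting $k\to\infty$ completes the proof. ∎

### C. Step 3: Rates and Estimation

**Theorem 3.** *Let $\epsilon=1$ and $N\to\infty$. For all $R_X,R_Y\ge0$,*
$$\mathsf V_1(R_X,R_Y)\ge\frac1{J^*(R_X,R_Y)},$$
*with $1/0=\infty$. If also $m\to\infty$, equality holds.*

*Proof:*

**Converse:** By (2) and Theorem 2, it suffices to show that the triple of Theorem 1 satisfies (4). For a nonnegative vector $w$ on $\mathcal Z$, define
$$\mathsf H(w)=\sum_zw(z)\log\frac{\sum_{z'}w(z')}{w(z)}.$$
This function is continuous and homogeneous of degree one. By Theorem 1,
$$\frac1n\sum_tH(Z_t|G_t)=\mathbb E[\mathsf H(\nu_{T,1})]\to H(X,Y|Q,U,V).\tag{13}$$
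The sum-rate condition follows from (13) and
$$n(R_X+R_Y)+o(n)\ge I(Z^n;M_1,M_2|\Pi,\Omega)=nH(X,Y)-\sum_tH(Z_t|G_t).$$

Let $G'_t$ be $G_t$ with $M_1$ removed. Then
$$nR_X+o(n)\ge I(Z^n;M_1|M_2,\Pi,\Omega)=\sum_t\big[H(Z_t|G'_t)-H(Z_t|G_t)\big].\tag{14}$$
Fix a letter $x_0$. Let $G_t^\circ$ be the output of the channel from $Z_t$ to $G_t$ when its input is replaced by $(x_0,Y_t)$. The law of $G'_t$ given $Z_t$ depends only on $Y_t$, so this replacement does not affect that part of the output. Hence
$$H(Z_t|G'_t)\ge H(Z_t|G_t^\circ)=\mathbb E[\mathsf H(\nu_{t,1}^\circ)],\qquad\text{where }\ \nu^\circ(x,y)=\frac{P(x,y)\,\nu(x_0,y)}{P(x_0,y)}.$$
The average of the right side tends to $\mathbb E[\mathsf H(\mu_1^\circ)]$. This equals $H(X,Y|Q,V)$, because the same replacement in the test triple makes $U$ independent of $(X,Y,V)$ given $Q$. With (13) and (14), we get $R_X\ge I(X;U|V,Q)$. The condition on $R_Y$ is symmetric.

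**Reduction for Achievability:** We now check that a Han-Amari scheme works without a common order. Take a test triple satisfying (4) with $\Lambda<J$, and a small $\delta>0$.

Fix nearly optimal functions in (3). Their squared error and the three quantities in (4) are averages over $Q$, so Carathéodory's theorem lets us make $Q$ finite. By martingale convergence, we can then quantize $U$ and $V$ to finite alphabets, with $\Lambda$ and the quantities in (4) increasing by at most $\delta$ overall. Let $\varphi=a+b+c$ be the projection of $s$ for this finite triple. Then
$$\mathbb E[\varphi|Q]=0,\qquad J_0:=\mathbb E[\varphi^2]=\mathbb E[\varphi s]\ge J-\Lambda-\delta>0 .$$

Every rate pair satisfying (4) dominates a convex combination of the corner $(I(X;U|Q),I(Y;V|U,Q))$ and its mirror image. Since $m\to\infty$, we can divide the batches into groups, one for each value of $Q$ and each corner, in asymptotically correct proportions. Each group occupies known positions in both lists. It suffices to describe the first corner for a group of $n'$ samples, with $Q$ suppressed.

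**Random Code Generation:** Terminal $A$ has $2^{n'(I(X;U)+2\delta)}$ independent codewords drawn from $P_U^{n'}$. Independently, $B$ has $2^{n'(I(Y;V)+2\delta)}$ codewords drawn from $P_V^{n'}$. Those of $B$ are placed independently and uniformly in $2^{n'(I(Y;V|U)+4\delta)}$ bins. Every codeword also carries an independent uniform mark in $[0,1]$. The resulting finite coding tables form $\Omega$.

**Encoding:** We use rejection sampling, as in [19]. For its list $x$, terminal $A$ selects the first codeword $u$ such that
$$\text{mark}\le2^{-n'(I(X;U)+\delta)}\,\frac{P_{U|X}^{n'}(u|x)}{P_U^{n'}(u)}\le1 .$$
It sends the index of $u$ and the joint type of $(u,x)$. Terminal $B$ selects a codeword $v$ in the same way. It sends the bin of $v$ and the joint type of $v$ with its list.

**Decoding:** Terminal $C$ aligns the codewords using $\Pi$. It looks in the bin for the unique $v$ with
$$\sum_i\log\frac{P_{UV}(u_i,v_i)}{P_U(u_i)P_V(v_i)}\ge n'\big(I(U;V)-\delta\big).\tag{15}$$
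Any failed selection is replaced by a default value.

**Error Probability Analysis:** If $A$ selects a codeword, its law is $P_{U|X}^{n'}(\cdot|x)$ conditioned on the second inequality of the selection rule. Let $\pi(x)$ be the probability of that inequality under $P_{U|X}^{n'}(\cdot|x)$. Selection fails with probability at most $\exp(-\pi(x)2^{n'\delta})$, and the mean of $1-\pi$ is exponentially small by the Chernoff bound. The same holds at $B$.

Memoryless channels commute with permutations. The aligned tuples $(U_i,X_i,Y_i,V_i)$ are therefore exponentially close in total variation to an i.i.d. sequence. In particular, the correct codeword fails (15) with exponentially small probability.

The codebook of $B$ is independent of $u$ and $\Pi$, so each of its words passes (15) with probability at most $2^{-n'(I(U;V)-\delta)}$. The bins are independent of all other variables, and $I(Y;V|U)=I(Y;V)-I(U;V)$. By the union bound, a wrong word in the bin passes (15) with probability at most $2^{-n'\delta}$.

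**Estimation:** From the codewords and the transmitted types, $C$ computes the average $\bar\varphi$ of $\varphi$ over all samples. Let $f_n(\theta')$ be the mean of $\bar\varphi$ when samples from $P_{\theta'}$ pass through the memoryless test channels. Then $f_n(\theta)=0$, and $f_n'$ converges locally uniformly to a continuous function whose value at $\theta$ is $J_0$.

Let $\hat\theta$ minimize $|f_n(\theta')-\bar\varphi|$ over a small fixed closed interval around $\theta$. The summands are bounded and coding failures are exponentially rare, so
$$\hat\theta-\theta=\bar\varphi/J_0+o(n^{-1/2})\quad\text{in }L^2 .$$
Hence $\mathbb E_\theta[\hat\theta]\to\theta$, $n\mathrm{Var}_\theta[\hat\theta]\to1/J_0$, and $\partial_\theta\mathbb E_\theta[\hat\theta]=\mathbb E[(\hat\theta-\theta)S]\to1$. For fixed $\delta$, the same argument gives regularity throughout a neighborhood of $\theta$.

The rates exceed $(R_X,R_Y)$ by $O(\delta)$. Letting $\delta\to0$ sufficiently slowly with $n$ gives $\mathsf V_1\le1/(J-\Lambda)$. Optimizing over the test triple completes the proof. ∎

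## IV. Extension

We now let $\epsilon$ be arbitrarily small, so that almost every sample has the same position in both lists. Call the family *nondegenerate* at $\theta$ if the following two conditions hold:

- For $x\ne x'$, the difference $s(x,y)-s(x',y)$ is not constant in $y$.
- For $y\ne y'$, the difference $s(x,y)-s(x,y')$ is not constant in $x$.

These conditions exclude only finitely many proper subspaces of scores. They hold for the binary and $M$-ary families of [1]. Some condition is needed, since a score of the form $a(x)+b(y)$ can be summed from the marginal types at zero rate.

**Theorem 4.** *Let the family be nondegenerate at $\theta$, let $0<\epsilon\le1$, and let $N\to\infty$, with $m$ arbitrary. Then $\mathsf V_\epsilon(R_X,R_Y)=1/J$ if and only if (1) holds. If (1) fails, then*
$$\mathsf V_\epsilon(R_X,R_Y)\ge\frac1{J-c\,\epsilon},$$
*where $c\in(0,J)$ depends only on $P$, $s$ and the rates.*

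*Proof:* Suppose that (1) holds. For each value of $\Pi$, independent random binning of the lists is independent random binning of $X^n$ and $Y^n$. With any positive excess rate, $C$ therefore recovers the data with exponentially small error probability. The estimation step of Theorem 3, with $\varphi=s$, gives $\mathsf V_\epsilon=1/J$.

For the converse, take the subsequence and triple of Theorem 1. We show that a small $\Lambda$ forces (1) to hold approximately. The constants $c_1,c_2$ below depend only on $P$ and $s$.

**Guessing a Loose Sample:** Given $Q$, the law of $(U,X,V,Y)$ is at least $\min P$ times the product of the laws of $(U,X)$ and $(V,Y)$. Under this product law, draw a conditionally independent copy $X'$ of $X$ given $(Q,U)$. The values of the residual in (3) at $X$ and $X'$ differ by
$$s(X,Y)-s(X',Y)-a(Q,U,X)+a(Q,U,X').$$
The mean square of this difference is at most twice that of the residual. Also, $Y$ is independent of $(Q,U,X,X')$. Therefore
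$$\Lambda\ge\frac{\min P}2\,\Pr(X\ne X')\,\min_{x\ne x'}\mathrm{Var}\big[s(x,Y)-s(x',Y)\big].$$

By nondegeneracy, $X$ can be guessed from $(Q,U)$ with error probability at most $c_1\Lambda$. The least error probability is the mean of a continuous function of the posterior. Theorem 1 therefore gives rules $\hat x_t$ such that
$$\mathbb P_1\big(\hat x_T(G_T)\ne X_T\big)\le c_1\Lambda+o(1).\tag{16}$$

**Guessing the Other Samples:** Suppose that $\epsilon<1$ and $t\notin L$. The decoder will edit the linkage so that $t$ appears to be loose.

Let the batch of $t$ contain $d$ loose indices, of which $d'$ come after $t$. If $d'>0$, choose $j$ uniformly among these $d'$ indices. Transform the outcome $\xi=(Z^n,\Pi,\Omega)$ into $\xi'$ by adding $t$ to $L$ and exchanging $(Y_t,\Pi_B(t))$ with $(Y_j,\Pi_B(j))$. The lists, the messages, $Z^{t-1}$ and $X_t$ are unchanged. Thus $G_t(\xi')$ can be computed from $G_t(\xi)$ and $j$, and we use $\hat x_t(G_t(\xi'))$ as the guess.

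The map $(\xi,j)\mapsto\xi'$ is injective, because $j$ is the index satisfying $\Pi_B(j)=\Pi_A(t)$ in $\xi'$. The exchange lowers the probability of the samples by a factor of at most $\kappa$. The number of admissible pairs of permutations grows by the factor $d+1$. Hence
$$\Pr(\xi,j\mid t\notin L)\le\kappa\,\frac{d+1}{d'}\,\Pr(\xi'\mid t\in L).$$

At $t=T$, the ratio $d'/(d+1)$ converges in distribution to a uniform variable on $[0,1]$. For $\eta\in(0,1]$, count the event $d'/(d+1)<\eta$ as an error. By (16), the error probability given $T\notin L$ is at most
$$\eta+\kappa c_1\Lambda/\eta+o(1).$$
The model is symmetric in the two terminals, so the same argument applies to $Y_T$. Optimizing $\eta$ and including the loose indices, we conclude that $Z_T$ can be guessed from $(T,G_T)$ with error probability at most $c_2\sqrt\Lambda+o(1)$.

**Rate Analysis:** By the chain rule and Fano's inequality,
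$$\frac1nH(Z^n|D)=H(Z_T|T,G_T)\le\psi(\Lambda)+o(1),$$
where $\psi$ depends only on $P$ and $s$, and $\psi(u)\to\psi(0)=0$ as $u\to0$. Furthermore,
$$H(M_1)\ge I(X^n;M_1|Y^n,\Pi,\Omega)\ge nH(X|Y)-H(Z^n|D).$$
The corresponding bounds hold for $H(M_2)$ and $H(M_1,M_2)$. Each inequality in (1) therefore holds up to $\psi(\Lambda)$. If one of them fails, then $\Lambda\ge c>0$, with $c$ independent of the codes and of $\epsilon$. Theorem 2 and (2) finish the proof. ∎

Theorem 4 is sharp in two respects. Consider binary symmetric sources, for which $X$ and $Y$ are uniform bits with $\Pr(X=Y)=\theta$, and let $\theta\ne1/2$.

First, the order $\epsilon$ of the loss cannot be improved. If $R_X=R_Y>(1-\epsilon)h(\theta)+\epsilon$, a common random linear code lets $C$ recover $\tilde X^n\oplus\tilde Y^n$, treating the loose positions as arbitrary bits. Discarding those positions gives the variance index $1/((1-\epsilon)J)$. For small $\epsilon$, such rates can lie outside (1).

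Second, $N\to\infty$ is needed. Fix $N$. Let $X^\star$ and $Y^\star$ be the two lists of a batch, each taken up to complementation, and let $E$ be the modulo-two sum of their first entries. Across batches, send $(X^\star,Y^\star)$ with a Slepian-Wolf code and then $E$ with a Körner-Marton code. Together with $\Pi$, these determine every $X_i\oplus Y_i$, which suffices for centralized performance. The sum rate per batch is
$$H(X^\star,Y^\star|\Pi)+2H(E|X^\star,Y^\star,\Pi)=NH(X,Y)-1+H(E|X^\star,Y^\star,\Pi).$$
The last conditional entropy is less than one, so this is below the Slepian-Wolf sum rate.

## V. Numerical Results

For binary symmetric sources, we have $J=1/(\theta(1-\theta))$, and $J^*$ admits an explicit upper bound. Write $p*\theta=p(1-\theta)+(1-p)\theta$.

**Theorem 5.** *For binary symmetric sources,*
$$\frac{J^*(R_X,R_Y)}J\le C_\theta(R_X+R_Y),\qquad C_\theta=\max_{0\le p<1/2}\frac{(1-2p)^4}{1+h(p*\theta)-2h(p)} .$$

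*Proof:* The bounds below can be averaged over $Q$, so we suppress it. Take $X,Y\in\{\pm1\}$ and $\rho=2\theta-1$. Then $s=2(XY-\rho)/(1-\rho^2)$. Put
$$\alpha=\mathbb E[X|U],\quad\beta=\mathbb E[Y|V],\quad a_j=\mathbb E[\alpha^j],\quad b_j=\mathbb E[\beta^j].$$

The joint law has density $1+\rho XY$ with respect to the product of the laws of $(U,X)$ and $(V,Y)$. Hence $F=2(XY-\alpha\beta)/(1+\rho XY)$ is orthogonal to all the functions $a,b,c$ in (3). Direct calculation gives
$$\mathbb E[Fs]=J(1-a_2b_2),\qquad\mathbb E[F^2]=J(1-a_2b_2-\rho a_3b_3).$$
We have $\Lambda\ge2\mathbb E[Fs]-\mathbb E[F^2]$. Also, $a_3^2=\mathrm{Cov}(\alpha,\alpha^2)^2\le a_4-a_2^2$, and likewise for $\beta$. Therefore
$$1-\Lambda/J\le a_2b_2+|a_3b_3|\le(a_4+b_4)/2 .$$

With $p=(1-|\alpha|)/2$,
$$2I(X;U)-I(Y;U)=\mathbb E\big[1+h(p*\theta)-2h(p)\big]\ge a_4/C_\theta,$$
and the same holds for $V$. Since $I(U;V)\le(I(Y;U)+I(X;V))/2$,
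$$R_X+R_Y\ge I(X;U)+I(Y;V)-I(U;V)\ge\frac{a_4+b_4}{2C_\theta}.$$
The two bounds prove the theorem. ∎

We evaluate this bound at $R_X=R_Y=h(\theta)$, the limiting rates of the scheme in [1], for the two binary examples considered there. The maximization is one-dimensional and unimodal, since the reciprocal of the ratio is convex in $(1-2p)^2$. In the other direction, sending a fraction $2h(\theta)/(1+h(\theta))$ of the batches losslessly retains that fraction of the Fisher information.

**Table I.** Fully shuffled batches, $m,N\to\infty$, $R_X=R_Y=h(\theta)$.

| $\theta$ | Sum rate | Slepian-Wolf sum rate | $C_\theta$ | Variance index with a common order | $\mathsf V_1$ |
|---|---|---|---|---|---|
| 0.05 | 0.573 | 1.286 | 0.794 | 0.0475 | between 0.104 and 0.107 |
| 0.9 | 0.938 | 1.469 | 0.692 | 0.0900 | between 0.138 and 0.141 |

For $\theta=0.05$, losing the common order more than doubles the best attainable variance. In both examples, sending some batches losslessly and discarding the rest is within 3% of optimal.

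## VI. Conclusion

We have asked whether Slepian-Wolf rates are necessary when only the fusion center can align the samples. For nondegenerate positive families the answer is yes, as soon as any positive fraction of the samples is shuffled within growing batches. For fully shuffled batches growing in size and number, the Han-Amari estimator with time sharing is optimal at every rate pair. Outside the Slepian-Wolf region, our results give only bounds on the optimal variance when $\epsilon<1$ or the number of batches stays bounded.

## References

[1] M. El Gamal and L. Lai, "Are Slepian-Wolf rates necessary for distributed parameter estimation?" arXiv:1508.02765, 2015. Journal version: "On rate requirements for achieving the centralized performance in distributed estimation," *IEEE Trans. Signal Process.*, 2017.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

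[3] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[4] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Trans. Inf. Theory*, 1988.

[5] T. S. Han and S. Amari, "Parameter estimation with multiterminal data compression," *IEEE Trans. Inf. Theory*, 1995.

[6] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, 1998.

[7] S. Amari, "On optimal data compression in multiterminal statistical inference," *IEEE Trans. Inf. Theory*, 2011.

[8] J. Chen, S. Watanabe, and L. Yu, "A sharp Fisher-information inequality for Boolean pairs: Proof of the Amari-Kobayashi conjecture," arXiv:2610.39355, 2026.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[10] F. M. J. Willems, "Totally asynchronous Slepian-Wolf data compression," *IEEE Trans. Inf. Theory*, 1988.

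[11] M. H. DeGroot and P. K. Goel, "Estimation of the correlation coefficient from a broken random sample," *Ann. Statist.*, 1980.

[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[14] D. Panchenko, "Spin glass models from the point of view of spin distributions," *Ann. Probab.*, 2013.

[15] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[16] R. Ahlswede and I. Csiszár, "To get a bit of information may be as hard as to get full information," *IEEE Trans. Inf. Theory*, 1981.

[17] S. Kuzuoka and S. Watanabe, "Distributed computing for functions with certain structures," arXiv:1602.08204, 2016.

[18] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. dissertation, Cornell University, 1978.

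[19] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.
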